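# The Exact Parameterized Approximability of $k$-median and $k$-means for Thin-Shell Clusters in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-median and $k$-means in general metric spaces, with centers taken from the input and running time $f(k)\,n^{O(1)}$. The best ratio attainable in this time is open for both problems. We determine it for *thin-shell* instances, in which the points of each optimal cluster lie at nearly the same distance from its center. This distance may vary arbitrarily between clusters, and no bound on the doubling dimension is assumed. As the shells get thinner, the optimal ratios tend to $29/20$ for $k$-median and $227/92$ for $k$-means. These constants are also the exact thresholds for metrics with distances in $\{1,2,3\}$, with no assumption on the clusters. Our algorithms are randomized, and the matching lower bounds assume the randomized Exponential Time Hypothesis. We do not prove that the same ratios are attainable on all instances.

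## 1 Introduction

Given a set $P$ of $n$ points in a metric space, $k$-median (resp., $k$-means) asks for at most $k$ centers $S\subseteq P$ minimizing the sum of the distances (resp., squared distances) from the points to $S$. Large instances are commonly solved by extracting a small weighted summary and working on the summary alone.

A summary must do two things: estimate the cost of every solution, and contain the centers of a good one. Sampling achieves the first in every metric space. The second is harder, and confining the centers to the summary may lose a factor 2 for $k$-median and 4 for $k$-means. Mazzetto, Pietracaprina and Pucci [10] avoid this loss with *centroid sets*, whose size is exponential in the doubling dimension.

This raises the question of how much of the loss is unavoidable when the dimension is unbounded. We allow exhaustive search on the summary, so the natural setting is that of algorithms running in time $f(k)\,n^{O(1)}$, called *FPT time*.

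### 1.1 Related work

When centers must come from a prescribed set of facilities, the optimal FPT ratios under Gap-ETH are $1+2/e$ for $k$-median and $1+8/e$ for $k$-means [3]. A recent preprint attains $1+2/e+\epsilon$ for $k$-median in polynomial time [11].

When every input point may be a center, the standard reduction from maximum coverage [4, 5] gives lower bounds of only $1+1/e\approx1.368$ and $1+3/e\approx2.104$. The closest work to ours is by Anand and Lee [1]. For $k$-median they give an FPT ratio of about $1.546$, and a lower bound of $1.416$ for polynomial time under the Unique Games Conjecture. They leave the optimal ratio open. The worst case of their analysis already arises with unit distances, as do the hard instances above.

### 1.2 Our contribution

Let $z=1$ stand for $k$-median and $z=2$ for $k$-means, and put
$$\gamma_1=29/20=1.45,\qquad \gamma_2=227/92\approx2.467 .$$
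We compare with the optimal *shell cost* (Definition 2.1). Here each center is given a radius. Points within the radius pay the radius, and the others pay at most twice their distance. We prove the following.

* In every metric space, a solution costing at most $\gamma_z+\epsilon$ times the optimal shell cost can be found in randomized FPT time (Theorem 3.6).
* This gives ratio $(1+\eta)\gamma_z+\epsilon$ whenever the shell cost is within a factor $1+\eta$ of the optimum. It gives ratio $\gamma_z+\epsilon$ on all metrics with distances in $\{1,2,3\}$ (Corollary 3.7).
* Under randomized ETH, no FPT algorithm has ratio $\gamma_z-\epsilon$ on either class (Theorem 4.2).

The lower bound applies to the unrestricted problems too, and it is also an NP-hardness result. The upper bound does not settle the unrestricted problems, since the shell cost may be as large as $2^z$ times the optimum.

We take from [3] the idea of guessing a ball around each optimal center. We take from [1] the idea of sometimes replacing a center by a point of its cluster. The new ingredient is that one such point can serve several clusters, which then share its price. A metric version of the Kleitman–Winston container argument [9] identifies the clusters that a point can serve. The price is shared through a maximal packing of triples and a proportionally fair exchange in the spirit of [13].

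**Organization of the paper.** Section 2 gives definitions. Section 3 presents the construction and the algorithms. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

Fix $z\in\{1,2\}$, assume $k<n$, and let $\Delta$ be the diameter of $P$. For a set $V$ with weights $w$, let $\mathrm{cost}_V(S)=\sum_{v\in V}w(v)\,d(v,S)^z$. The set $P$ has unit weights, and $\mathrm{opt}$ is the minimum of $\mathrm{cost}_P(S)$ over $S\subseteq P$ with $|S|\le k$. For $R,x\ge0$ define
$$\sigma_R(x)=\begin{cases}R&\text{if }x\le R,\\ x&\text{if }x>R\text{ and }x\ge 2\Delta/3,\\ 2x&\text{otherwise.}\end{cases}$$
Note that $\sigma_R(x)\ge\max\{R,x\}$, and that $\sigma_{R'}(x)\le\max\{R',\sigma_R(x)\}$ for $R'\ge R$.

**Definition 2.1.** The optimal *shell cost* is
$$\mathrm{shell}=\min_{c_1,\dots,c_k\in P}\ \min_{R_1,\dots,R_k\ge0}\ \sum_{v\in P}\min_i\ \sigma_{R_i}(d(v,c_i))^z .$$
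An instance is *$\eta$-thin* if $\mathrm{shell}\le(1+\eta)\,\mathrm{opt}$.

We always have $\mathrm{opt}\le\mathrm{shell}\le2^z\,\mathrm{opt}$. The following three cases are immediate from the definition.

1. Suppose that each optimal cluster $i$ has at least $1/\eta$ points besides its center, all at distances in $[R_i/(1+\eta),R_i]$ from it. Then $\mathrm{shell}\le(1+\eta)^{z+1}\mathrm{opt}$.
2. If $k$ balls of radius $R$ cover $P$, then $\mathrm{shell}\le nR^z$.
3. If all nonzero distances lie in $\{1,2,3\}$, then taking $R_i=1$ gives $\mathrm{shell}\le\mathrm{opt}+k$. Since $\mathrm{opt}\ge n-k$, the instance is $\frac{k}{n-k}$-thin.

We use the coreset of Chen [2]. It partitions $P$ into rings and samples uniformly from each ring, which gives the last property below.

**Theorem 2.2 ([2]).** In polynomial time one can sample a weighted set $V\subseteq P$ of total weight $n$ and size $(k\log n/\epsilon)^{O(1)}$ with the following properties. With probability at least $1-\epsilon/4$, all solutions $S$ satisfy $|\mathrm{cost}_V(S)-\mathrm{cost}_P(S)|\le\epsilon\,\mathrm{cost}_P(S)$. Moreover, $\mathbb E\sum_{v\in V}w(v)\phi(v)=\sum_{v\in P}\phi(v)$ for every fixed function $\phi$.

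Throughout, $\epsilon>0$ is sufficiently small, $\gamma=\gamma_z$, and $q=1-u$, where the constants are as follows.

| $z$ | $A=2^z-1$ | $B=3^z-2^z$ | $\kappa=(3/2)^z-1$ | $u$ | $\rho$ | $M^*$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1/2 | 1/5 | 3/5 | 0.45 |
| 2 | 3 | 5 | 5/4 | 7/23 | 3/4 | 0.476 |

In both cases $\gamma-1=9AB/(4A+16B)$ and $\rho/3\le u\le1/3$.

## 3 Centroid set construction in general metric spaces

Our basic tool replaces an unknown center by a *profile*. This is a lower bound on its distances, rounded up to its radius, that nearly satisfies the triangle inequality. Few profiles are needed.

**Lemma 3.1.** Given $p\in V$, $R>0$ and $V'\subseteq V$, one can enumerate a list of at most $(2|V|/\epsilon+1)^{2k/\epsilon^3}$ functions on $V$ with the following property. For every $c\in P$ with $d(c,p)\le R$, some listed function $a$ satisfies:

* (i) $\max\{R,\,d(v,p)-R\}\le a(v)\le\max\{R,\,d(v,c)\}$ for all $v\in V$;
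* (ii) for every $x\in V$, the set $\mathrm{Bad}(x)=\{v\in V':d(x,v)>a(x)+a(v)+2\epsilon R\}$ has weight at most $(\epsilon^2/k)\,w(V')$.

*Proof.* Let $\delta(v)=\max\{R,d(v,c)\}$. Initialize $a$ to the left-hand side of (i), so that $a\le\delta\le a+2R$. While (ii) fails, take the first violating $x$ and ask whether $\delta(x)\ge a(x)+\epsilon R$.

If the answer is yes, increase $a(x)$ by $\epsilon R$. If it is no, every $v\in\mathrm{Bad}(x)$ has $\delta(v)\ge d(x,v)-\delta(x)>a(v)+\epsilon R$, and we increase $a$ by $\epsilon R$ on all of $\mathrm{Bad}(x)$.

The invariant $a\le\delta$ is preserved, so each value increases at most $2/\epsilon$ times. Hence there are at most $2|V|/\epsilon$ questions. Counting by weight, at most $2k/\epsilon^3$ answers are negative. The positions of the negative answers determine the output, and we list all possibilities. ∎

### 3.1 The construction

Sample $V$ by Theorem 2.2, and fix centers $c_i$ and radii $R_i$ attaining the shell cost. By Markov's inequality, with probability at least $\epsilon/4$ the set $V$ preserves all costs and
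$$\Lambda:=\sum_{v\in V}w(v)\min_i\sigma_{R_i}(d(v,c_i))^z\le(1+\epsilon)\,\mathrm{shell}.$$
We assume that this event occurs.

**Guessing.** Discard the centers that attain the minimum for no point of $V$, and let $I$ index the rest. Let $p_i$ be a point of $V$ closest to $c_i$. If $R_i<d(p_i,c_i)$, raise $R_i$ to this value, which does not increase $\Lambda$. Now $R_i^z\le\mathrm{shell}$ for all $i\in I$.

Guess a power of two $\hat s\in[\mathrm{shell},2\,\mathrm{shell}]$. Round each $R_i$ up to the form $(\epsilon\hat s/n)^{1/z}(1+\epsilon)^j$ with an integer $j\ge0$. There are $O(\epsilon^{-1}\log(n/\epsilon))$ possible values. From now on $\Lambda$ refers to the rounded radii, so $\Lambda\le(1+O(\epsilon))\,\mathrm{shell}$.

Guess $|I|$ and all pairs $(p_i,R_i)$. Define
$$V_i=\{v\in V: R_i\le3\min_j(d(v,p_j)+R_j)\}.$$
Since $d(v,p_j)+R_j\le3\sigma_{R_j}(d(v,c_j))$, we have
$$w(V_i)\,R_i^z\le9^z\Lambda.\tag{1}$$
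Finally, guess for each $c_i$ a profile $a_i$ from Lemma 3.1, applied to $(p_i,R_i,V_i)$. The analysis below concerns the correct guess.

**A linear program.** Let $F_i=\{f\in P:d(f,p_i)\le R_i\}$. For $f\in F_i$ let
$$\ell_v(i,f)=\sigma_{R_i}\big(\max\{d(v,f),a_i(v)\}\big).$$
By property (i), $\ell_v(i,c_i)=\sigma_{R_i}(d(v,c_i))$.

Let $h=h(\epsilon)$ be the constant of Lemma 3.2 below. In the style of Sherali and Adams, the program has a probability distribution $\pi_K$ on $\prod_{i\in K}F_i$ for every nonempty $K\subseteq I$ with $|K|\le h$. It also has nonnegative variables $\mu_v(i,f)$ and $\lambda_{v,K,i}(\mathbf f)$, subject to
$$\sum_{i,f}\mu_v(i,f)=1,\qquad \sum_{i\in K}\lambda_{v,K,i}(\mathbf f)\le\pi_K(\mathbf f),\qquad \sum_{\mathbf f:\,f_i=f}\lambda_{v,K,i}(\mathbf f)=\mu_v(i,f)\quad(i\in K).$$
It minimizes $\sum_v w(v)\,\mathrm{LP}(v)$, where $\mathrm{LP}(v)=\sum_{i,f}\mu_v(i,f)\,\ell_v(i,f)^z$. The centers $c_i$ give a feasible solution of value $\Lambda$. Fix an optimal solution.

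**Candidate sets.** For every partition of $I$ into *blocks* of size at most $h$, draw $(f_i)_{i\in K}$ from $\pi_K$, independently for each block $K$. Output the set $V\cup\{f_i:i\in I\}$.

We will show that one of these sets contains a good solution, in expectation. The next two subsections are used only in the analysis.

### 3.2 Sharing replacement centers

For $v\in V$ let $E(v)=\{i\in I:a_i(v)=R_i\}$. Note that $i\in E(p_i)$.

A *replacement* consists of a point $x\in V$, a nonempty subset of $E(x)$, and one index $i$ of that subset. It opens $x$ instead of $f_i$. We say that $i$ is *dropped* and that all indices of the subset are *covered* by $x$. An index that is not dropped is *kept*. We only perform replacements with disjoint subsets, so at most $k$ centers are opened.

Fix a maximal family of disjoint *triples* of indices, each contained in some $E(x)$. Call the other indices *free*. By maximality, each $E(v)$ contains at most two free indices. Let $G$ be the graph on the free indices in which $i$ and $j$ are adjacent if some $E(v)$ contains both.

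**Lemma 3.2.** There is a random partition of $I$ into blocks of size at most $h(\epsilon)$, in which every triple is a block. Given the partition, there are random replacements inside the blocks, independent across blocks, such that:

* (a) each triple is entirely covered with probability $\rho$, and each of its indices is dropped with probability $\rho/3$;
* (b) each free index $i$ is dropped with probability $u$, and is left uncovered with a probability $g_i\le q$.

Moreover:

* (c) for each edge $ij$ of $G$, with probability at least $1-\epsilon$ over the partition, $g_ig_j\le(1-2u)^2+3\epsilon$.

*Proof.* For a triple, with probability $\rho$ perform a replacement that covers it and drops a uniformly random member. It remains to treat the free indices.

*Step 1: a fair flow.* Let $I'$ be the set of non-isolated vertices of $G$. Choose edge weights $\xi\ge0$ that maximize $\sum_{i\in I'}\log D_i$ subject to $\sum_{i\in I'}D_i=|I'|$, where $D_i=\sum_j\xi_{ij}$.

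By optimality there is a number $\omega$ such that $1/D_i+1/D_j\le\omega$ on every edge, with equality on the support of $\xi$. Multiplying by $\xi_{ij}$ and summing over the edges gives $\omega=2$. In particular, $D_i+D_j\ge2$ on every edge.

Let $i$ send flow $\xi_{ij}/D_i$ to each neighbor $j$. Every outflow is 1, and the inflow of $j$ is
$$x_j=\sum_i\xi_{ij}\,(2-1/D_j)=2D_j-1 .$$
Thus $x_i+x_j\ge2$ on every edge of $G$.

*Step 2: bounded blocks.* We may take $\xi$ to be a vertex of the polytope of weights with the same degrees $D_i$. Then each component of its support has at most as many edges as vertices. So each support edge can be given a *child* end and a *parent* end, with every vertex a child at most once. Modify the flow as follows.

1. Multiply it by $1-\epsilon$.
2. Raise each child-to-parent flow to at least $\epsilon$. If a parent receives more than $\lceil2/\epsilon\rceil$ such flows, retain only that many.
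3. Delete the parent-to-child flows smaller than $\epsilon$.
4. Scale each inflow exceeding 2 down to 2.

Outflows remain at most 1, and the inflow of $j$ is at least $(1-\epsilon)\min\{2,x_j\}-\epsilon$. So the inflows at the ends of any edge of $G$ sum to at least $2-4\epsilon$. The support now has maximum degree $O(1/\epsilon)$, and each of its components has at most one cycle.

Let $L$ be a large integer. From every cycle longer than $L$, delete a uniformly random edge. In each component, define levels by the distance from its cycle, or from an arbitrary root if it is a tree. Choose a uniformly random residue modulo $L$, and delete the edges between levels $j-1$ and $j$ for all $j$ with that residue.

Each edge is deleted, together with its flow, with probability at most $2/L$. For a suitable $L=O(\epsilon^{-2})$, any two given vertices lose no flow with probability at least $1-\epsilon$. The remaining components, including isolated free indices, are the blocks. Their size is bounded by a function of $\epsilon$.

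*Step 3: replacements.* Inside a block, outflows are at most 1 and inflows are at most 2. By integrality of bipartite flows, the flow is the expectation of a random digraph with out-degrees at most 1 and in-degrees at most 2.

Color its vertices with three colors so that each vertex and its in-neighbors all have different colors. To do this, color each directed cycle properly, color each sink arbitrarily, and proceed backwards along the arcs.

Select at most one color, each with probability $u\le1/3$. Each vertex $i$ of the selected color is dropped. If it has an arc to $j$, its replacement covers $\{i,j\}$, and otherwise it covers $\{i\}$. These subsets are disjoint.

A vertex with final inflow $x'_i$ has $g_i=1-u-ux'_i$, which gives (b). If $x'_i+x'_j\ge2-4\epsilon$, then $g_ig_j\le(1-2u+\epsilon)^2$, which gives (c). ∎

### 3.3 The cost of a point

Let $S$ be obtained by drawing the partition of Lemma 3.2 and then, independently of each other, the points $f_i$ and the replacements. For $v\in V$ let $\Phi(v)=\min\{\Delta,\,3\min_ia_i(v)\}$, and define the idealized distance
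$$Y(v)=\min\Big\{\Phi(v),\ \min_{i\text{ kept}}\ell_v(i,f_i),\ \min_{i\in E(v)\text{ covered}}2R_i\Big\}.$$

**Lemma 3.3.** In every outcome, $\mathrm{cost}_V(S)\le(1+\epsilon)^2\sum_vw(v)Y(v)^z+O(\epsilon)\Lambda$.

*Proof.* A kept index satisfies $d(v,f_i)\le\ell_v(i,f_i)$ and $d(v,f_i)\le d(v,p_i)+R_i\le3a_i(v)$. Every dropped index is covered. Hence either $d(v,S)\le Y(v)$, or some covered index $i$ satisfies $R_i+a_i(v)\le Y(v)$.

In the second case, $R_i\le\Phi(v)\le3\min_j(d(v,p_j)+R_j)$, so $v\in V_i$. Let $x\in S$ be the point covering $i$, so that $a_i(x)=R_i$. If $v\notin\mathrm{Bad}(x)$ for the profile $a_i$, then $d(v,x)\le(1+\epsilon)Y(v)$. Otherwise
$$d(v,x)\le d(v,p_i)+d(p_i,x)\le a_i(v)+3R_i\le Y(v)+2R_i,$$
and so $d(v,x)^z\le(1+\epsilon)Y(v)^z+8R_i^z/\epsilon$. By property (ii) and (1), the weighted sum of the last terms is at most $\sum_i(\epsilon^2/k)\,w(V_i)\,8R_i^z/\epsilon=O(\epsilon)\Lambda$. ∎

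The next lemma collects two numerical estimates. For a block $K$, let $q_K\ge q$ be the probability that a given index of $K$ is kept. Thus $q_K=1-\rho/3$ for triples and $q_K=q$ otherwise. For a family of $t\ge2$ blocks, let
$$\Gamma=\begin{cases}(1-\rho)^{t-2}(1-2u)^2&\text{if exactly two of them are not triples,}\\(1-\rho)^{t-1}q&\text{if at most one is not a triple.}\end{cases}$$
Then $\Gamma\le0.36\cdot0.4^{t-2}$ for $z=1$, and $\Gamma\le\frac4{23}\,4^{2-t}$ for $z=2$.

**Lemma 3.4.** Consider $t$ blocks, at most two of which are not triples, with masses $m_K\ge0$.

* (a) If $\sum m_K=1-o$ with $o\in[0,1]$, then $e^{-qo}\prod(1-q_Km_K)\le M^*+o/20$.
* (b) If $\sum m_K=1$ and $t\ge2$, then $A\prod(1-q_Km_K)+B\,\Gamma\prod(1-m_K)\le\gamma-1$.

*Proof.* (a) For $z=1$ the expression is at most $e^{-0.8}<0.45$. For $z=2$, let $m$ be the total mass of the blocks that are not triples. The expression is at most
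$$(1-qm/2)^2\,e^{-\frac34(1-m)}\cdot e^{(\frac34-q)o}.$$
The product of the first two factors is largest when $1-qm/2=64/69$, where it equals $(64/69)^2e^{-19/32}<0.476$. The last factor is at most $1+0.06\,o$.

(b) By the AM–GM inequality, the left side is at most $A(1-q/t)^t+B\Gamma(1-1/t)^t$.

Let $z=1$. This bound is at most $0.36+0.09=0.45$ for $t=2$, and is below $0.438$ for $t=3$. For $t\ge4$, its first term is at most $e^{-0.8-0.32/t}\le0.45-0.13/t$, and its second is at most $0.133\cdot0.4^{t-2}\le0.13/t$.

Let $z=2$, so that $\gamma-1=135/92>1.467$. There are four cases.

* If $t=2$ and neither block is a triple, the bound is $3(15/23)^2+\frac54(9/23)^2=135/92$.
* If $t=2$ and one block is a triple of mass $m$, the left side is at most
$$3(1-\tfrac34m)(u+qm)+\tfrac{20}{23}\,m(1-m)=\tfrac1{23}(21+52.25\,m-56\,m^2)<1.444 .$$
* If $t=3$, the bound is at most $3(53/69)^3+\frac5{23}\cdot\frac8{27}<1.425$.
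* If $t\ge4$, part (a) bounds the left side by $3\cdot0.476+\frac5{92e}<1.449$. ∎

**Lemma 3.5.** For every $v\in V$, $\ \mathbb E\,Y(v)^z\le(\gamma+O(\epsilon))\,\mathrm{LP}(v)$.

*Proof.* Scale distances so that $\Phi(v)=3$. Call $\mu_v(i,f)$ the *mass* of the pair $(i,f)$, and $\ell_v(i,f)^z$ its *value*. The pair is *inner* if $\max\{d(v,f),a_i(v)\}=R_i$, and *outer* otherwise.

An inner pair has $i\in E(v)$ and value $R_i^z\ge1$. An outer pair has value at least $2^z$, by the definitions of $\sigma$ and $\Phi$. Let $o$ be the total outer mass, and let $N(\tau)$ be the mass of the pairs of value greater than $\tau$. Then
$$\mathrm{LP}(v)\ge1+\int_1^{3^z}N(\tau)\,d\tau .$$

If $E(v)$ has two free indices, the inequality of Lemma 3.2(c) fails for them with probability at most $\epsilon$. Since $Y(v)^z\le9\,\mathrm{LP}(v)$, this contributes $O(\epsilon)\mathrm{LP}(v)$. We therefore fix a partition for which it does not fail.

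*Hits.* Given the tuple $\mathbf f$ drawn for a block $K$, let the block *offer* the pair $(i,f_i)$ with probability $\lambda_{v,K,i}(\mathbf f)/\pi_K(\mathbf f)$, offering at most one pair. Each pair is then offered with probability equal to its mass. Offers are independent across blocks and independent of the replacements.

A *hit* is an offered pair whose index is kept. Let $M$ be the probability that there is no hit. We repeatedly use the inequality $1-q_K(m+m')\le(1-q_Km)\,e^{-qm'}$. Applied to the inner and outer masses of each block, together with Lemma 3.4(a), it gives
$$M\le M^*+o/20 .\tag{2}$$

*Reduction to one threshold.* For $1\le\tau<(3/2)^z$, let $T=\{i\in E(v):R_i^z\le\tau\}$, and suppose that $t$ blocks meet $T$. At most two of them are not triples. Every pair of value at most $\tau$ is inner and has its index in $T$. Let $m_K$ be the mass of such pairs in the block $K$, and put
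$$y=N(\tau)=1-\sum m_K,\qquad X=\prod(1-q_Km_K),$$
$$W=\Pr[\text{there is no hit and no index of }T\text{ is covered}].$$

Write $Q(s)=\Pr[Y(v)^z>s]$. A pair of value greater than $s$ is offered with probability at most $N(s)$. Therefore
$$Q(\tau)\le X,\qquad Q(2^z\tau)\le W+N(2^z\tau),\qquad Q(s)\le M+N(s).$$
We use these bounds on the intervals $[1,(3/2)^z)$, $[2^z,3^z)$ and $[(3/2)^z,2^z)$, respectively. The last interval has length $A-\kappa$, and $N(s)\ge o$ on it. With $M'=M-(\gamma-1)o$, we obtain
$$\mathbb E\,Y(v)^z-\gamma\,\mathrm{LP}(v)\le1-\gamma+(A-\kappa)M'+\int_1^{1+\kappa}\big(X+2^zW-\gamma y\big)\,d\tau .$$
Since $2^z\kappa=B$, it suffices to prove for every $\tau$ that
$$\kappa X+(A-\kappa)M'+BW\le\gamma-1+\gamma\kappa y+O(\epsilon).\tag{3}$$
Apart from the error term, the right side is $0.45+0.725y$ for $z=1$, and at least $1.467+3.084y$ for $z=2$.

*Case $t=0$.* Here $X=y=1$ and $W=M$. After substituting (2), the coefficient of $o$ on the left is negative. So the left side is at most $\kappa+(A+B-\kappa)M^*$. This equals $1.175$ for $z=1$ and $4.463$ for $z=2$, as required.

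*Case $t=1$.* Here $X\le u+qy$ and $M'\le M^*$. Let $K$ be the block meeting $T$, and let $y_K\le y$ be its mass of value greater than $\tau$. Let $\mathcal U$ be the event that no index of $T$ is covered. Then $\Pr[\mathcal U]\le q$, and on $\mathcal U$ all of $T$ is kept.

If $\mathcal U$ occurs and $K$ has no hit, then $K$ either offers nothing, or offers a pair of value greater than $\tau$ whose index is dropped. With $\theta=(q-u)/q$, this has probability at most
$$q(y-y_K)+uy_K=q(y-\theta y_K)\le qy\,e^{-\theta y_K}.$$
The other blocks have total mass $y-y_K$, and $\theta\le q$. Hence $W\le qy\,e^{-\theta y}$.

The function $ye^{-\theta y}$ is concave on $[0,1]$. Its tangent at $y=x/\theta$ is $e^{-x}\big((1-x)y+x^2/\theta\big)$.

* For $z=1$ we have $\theta=3/4$, and $x=0.4$ gives $BW\le0.115+0.322y$. The left side of (3) is at most $0.44+0.722y$.
* For $z=2$ we have $\theta=9/16$, and $x=0.22$ gives $BW\le0.241+2.178y$. The left side of (3) is at most $1.455+3.048y$.

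*Case $t\ge2$.* If no index of $T$ is covered, all of $T$ is kept. Lemma 3.2 thus gives $W\le\Gamma\prod(1-m_K)+3\epsilon$. Also $M'\le M\le Xe^{-qy}$. Up to $O(\epsilon)$, the left side of (3) is therefore at most
$$A\prod(1-q_Km_K)+B\,\Gamma\prod(1-m_K).$$
This expression is convex along rays of the simplex of masses, since each product has nonnegative, nonincreasing affine factors. By Lemma 3.4(b) it is at most $(1-y)(\gamma-1)+y(A+B\Gamma)$.

So (3) holds whenever $A+B\Gamma\le\gamma-1+\gamma\kappa$. This is true for $z=2$, where $A+B\Gamma<3.87$. It is also true for $z=1$ and $t\ge3$, where $A+B\Gamma\le1.144$.

There remains $z=1$, $t=2$. Here
$$X\le(0.6+0.4y)^2\le0.36+0.64y,\qquad M'\le\frac{(0.6+0.4y)^2}{1+0.8y}\le0.36+0.2y,$$
$$W\le0.09(1+y)^2+3\epsilon\le0.09+0.27y+3\epsilon .$$
The left side of (3) is at most $0.45+0.69y+3\epsilon$, which completes the proof. ∎

### 3.4 Algorithms for $k$-median and $k$-means

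The algorithm builds the candidate sets of Subsection 3.1 for all guesses. It evaluates on $P$ every subset of at most $k$ points of each candidate set, and returns the best.

**Theorem 3.6.** For $z\in\{1,2\}$ and every fixed $\epsilon>0$, there is a randomized FPT algorithm that, on every metric instance and with high probability, returns at most $k$ centers $S\subseteq P$ with
$$\mathrm{cost}_P(S)\le(\gamma_z+\epsilon)\,\mathrm{shell}.$$
The exponent of $n$ in the running time depends on $\epsilon$.

*Proof.* Suppose that the event assumed in Subsection 3.1 occurs, and consider the correct guess. The solution $S$ of Subsection 3.3 is always among those examined. By Lemmas 3.3 and 3.5,
$$\mathbb E\,\mathrm{cost}_V(S)\le(\gamma+O(\epsilon))\Lambda\le(\gamma+O(\epsilon))\,\mathrm{shell}.$$
By Markov's inequality and Theorem 2.2, one run therefore finds a solution of cost at most $(\gamma+O(\epsilon))\,\mathrm{shell}$ with overall probability $\Omega(\epsilon^2)$. We repeat $O(\epsilon^{-2}\log n)$ times and rescale $\epsilon$.

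The number of values of $\hat s$ is polynomial in the input size. For each of them, the number of guesses, partitions and subsets is $(k\log n/\epsilon)^{O(k^2/\epsilon^3)}\le f(k,\epsilon)\,n$. Each linear program has size $n^{O(h)}$. ∎

**Corollary 3.7.** For every fixed $\epsilon>0$, the following can be computed in randomized FPT time:

* (a) a $((1+\eta)\gamma_z+\epsilon)$-approximate solution of any $\eta$-thin instance;
* (b) a $(\gamma_z+\epsilon)$-approximate solution of any instance with nonzero distances in $\{1,2,3\}$;
* (c) a solution of cost at most $(\gamma_z+\epsilon)\,nR^z$ in any metric, where $R$ is the optimal $k$-center radius.

*Proof.* Apply Theorem 3.6 and the observations after Definition 2.1. In (b), use exhaustive search when $n=O(k/\epsilon)$. ∎

## 4 A matching lower bound

A *projection game* is a bipartite multigraph with sides $\mathcal W$ and $\mathcal X$, label sets $\Sigma$ and $\Sigma'$, and a map $\varphi_e:\Sigma\to\Sigma'$ for every edge $e$. A labeling satisfies $e=(w,x)$ if $\varphi_e$ sends the label of $w$ to that of $x$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We require all vertices of $\mathcal W$ to have the same degree.

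**Theorem 4.1 ([6, 12]).** Assume randomized ETH. For every $\delta>0$, no randomized FPT algorithm with parameter $|\mathcal W|$ distinguishes projection games of value 1 from those of value at most $\delta$. Without the parameter, this problem is NP-hard.

The parameterized statement is the main theorem of [6], followed by the constraint–variable game and a constant number of parallel repetitions [12]. The NP-hardness follows in the same way from the PCP theorem.

Our reduction is a two-query version of those in [4, 5, 8]. As in [1], we must also account for centers placed on the points to be covered.

**Theorem 4.2.** Let $z\in\{1,2\}$ and $\epsilon,\eta>0$. Under randomized ETH, no randomized FPT algorithm has approximation ratio $\gamma_z-\epsilon$, even on $\eta$-thin instances with nonzero distances in $\{1,2,3\}$. Attaining this ratio on these instances is also NP-hard.

*Proof.* Given a game, let $k=|\mathcal W|$ and create a *label point* $(w,s)$ for each $w\in\mathcal W$ and $s\in\Sigma$.

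A *test* is drawn as follows. Choose $x\in\mathcal X$ with probability proportional to its degree, and two independent uniformly random edges $e_1=(w_1,x)$ and $e_2=(w_2,x)$ at $x$. Choose a function $H:\Sigma'\to\{1,2\}$ from a 4-wise independent uniform family of polynomial size. For $j=1,2$, the test is adjacent to the label points $(w_j,s)$ with $H(\varphi_{e_j}(s))=j$.

For each test of probability $p$, create $\lfloor Lp\rfloor$ *test points* with its adjacencies. Take $L$ polynomially large, so that the rounding errors, the label points and any $k$ test points together account for an $O(\delta)$ fraction of all points.

The metric is the graph distance truncated at 3. For small $\delta$ the instance is $\eta$-thin, by observation 3 of Section 2.

*Value 1.* Open the label points of a satisfying labeling. The two labels of any test have the same projection, so one of them is adjacent to it. The cost is at most $(1+O(\delta))L$.

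*Value at most $\delta$.* Fix a solution. Let $m_w$ be the number of its label points at $w$. Let $\chi_w=1$ if $w$ is one of the two vertices of an open test point, and $\chi_w=0$ otherwise. The average of $m_w+\chi_w/2$ over $\mathcal W$ is at most 1.

Put $\alpha_w=2^{-m_w}$ if $m_w\le2$, and $\alpha_w=0$ otherwise. Put $\beta_w=(1-\chi_w)\alpha_w$. Checking $m_w=0,1,2$ and $m_w\ge3$ gives
$$2\alpha_w+\beta_w+m_w+\chi_w/2\ge5/2 .$$
So the averages $\alpha,\beta$ over $\mathcal W$ satisfy $2\alpha+\beta\ge3/2$.

Say that $(e_1,e_2)$ *collides* if $m_{w_1},m_{w_2}\le2$ and an open label of $w_1$ has the same projection as an open label of $w_2$. This has probability at most $4\delta$. To see this, label each $w$ by a random open label, if it has one. Independently, label each $x$ by projecting a random open label along a random edge at $x$. The expected value of this labeling is at least a quarter of the collision probability.

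If there is no collision, 4-wise independence shows that the test has no open neighbor with probability at least $\alpha_{w_1}\alpha_{w_2}$. Such a test point, unless it is itself open, is at distance at least 2 from the solution. If also $\chi_{w_1}=\chi_{w_2}=0$, it shares no neighbor with an open test point, so its distance is 3.

Given $x$, the vertices $w_1,w_2$ are independent and identically distributed, and each is uniform overall. By Jensen's inequality, $\mathbb E\,\alpha_{w_1}\alpha_{w_2}\ge\alpha^2$ and $\mathbb E\,\beta_{w_1}\beta_{w_2}\ge\beta^2$. By the Cauchy–Schwarz inequality, the cost divided by $L$ is then at least
$$1+A\alpha^2+B\beta^2-O(\delta)\ \ge\ 1+\frac{(3/2)^2}{4/A+1/B}-O(\delta)\ =\ \gamma_z-O(\delta).$$
Taking $\delta$ small enough proves the theorem. ∎

## 5 Conclusions

In bounded doubling dimension, centroid sets make the restriction to a summary almost free [7, 10]. We have determined the optimal FPT ratios in unbounded dimension, under randomized ETH, for thin-shell instances and for metrics with distances in $\{1,2,3\}$. They are $29/20$ for $k$-median and $227/92$ for $k$-means.

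Whether these ratios are attainable on all instances remains open. The obstacle is that a replacement shared between clusters may lie farther from a center than the points it serves, which thin shells rule out. By Theorem 3.6, any stronger parameterized lower bound must use clusters whose points lie at substantially different distances from their center.
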